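# Speed-up Optimality and Throughput Guarantees of Horizontal Striping for a Cognitive WLAN Overlaid on a Time-Scheduled Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive WLAN that contends in a control channel and transmits in the empty downlink slots of an OFDMA network loses the slots that pass during contention. Its throughput therefore depends on the striping, i.e., on where the primary network leaves these slots. We compare all stripings, for every sequence of primary loads, in a model that treats slots as a fluid. First, for arbitrary contention times and packet sizes, we find the exact speed-up that the WLAN needs under a given striping to keep up with a clairvoyant scheduler. At subframe occupancy $0<\rho<1$, horizontal striping is the unique best, with factor $1+\rho$, and vertical striping is a worst one, with factor $1/(1-\rho)$. Second, for independent i.i.d. contention times and packet sizes with finite means, horizontal striping achieves at least $1/10$ of the clairvoyant saturation throughput without any speed-up. For fixed-size packets, and more generally for sizes that are new better than used in expectation, it achieves $1/3$, and a striping designed from the two distributions achieves $1/2$. As bounds valid for all frame parameters, $1/3$ is sharp for horizontal striping and $1/2$ is sharp for stripings that do not observe the WLAN.

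**Index Terms:** Cognitive network, saturation throughput, striping, WiMAX, WLAN.

## 1 Introduction

In a time-scheduled network such as WiMAX or LTE, the primary traffic determines how many slots of each downlink (DL) subframe remain empty. Their positions are a free choice of the base station (BS). Horizontal striping spreads them evenly over the subframe, whereas vertical striping collects them at its end. The choice matters to secondary users (SUs) that must contend before each packet, because an empty slot cannot be stored until a contention is over.

Rahimzadeh and Ashtiani [1] analyzed an 802.11 WLAN in this scenario with a Markov chain and two queueing networks. After comparing the two stripings numerically, they concluded that sporadic opportunities improve the saturation throughput. This leaves the design problem open. The BS has many other stripings, its traffic need not be Markovian, and it usually knows nothing about the SUs. One would like to know in what sense spreading is right, and how much any other allocation could gain over it.

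Several lines of work are related. In [3] it is conjectured that variation of a Poisson arrival rate harms a queue. The comparison with a constant rate is proved in [4] for single-server delay, and loss models with a two-state environment are treated in [5], [6]. A counterexample for finite waiting rooms is given in [7]. Recently, constant rates were shown to be optimal in a deterministic flow model [8]. A BS, however, cannot make its supply constant, since the uplink (UL) interruptions and the frame loads are given.

In [9], [10], one half of a linear programming bound is achieved for reusable resources with random usage times; see [11] for related recent work. With exponential packet sizes, our Theorem 2 is essentially the single-resource case of that guarantee. There the arrival process is given, whereas our benchmark may also move the opportunities in time. Comparison with a clairvoyant scheduler through a speed-up follows [12], and it has been used for tasks that alternate between execution and suspension [13]. To our knowledge, no guarantee for one striping against all others was previously known.

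The contributions of this paper, all in the fluid model of Section 2, are the following.

1. We give an exact formula for the speed-up factor of every striping, with no assumption on the contention protocol. It ranks stripings by majorization, with horizontal striping first and vertical striping last (Theorem 1).
2. For independent i.i.d. contention times and packet sizes, we determine the throughput of every deterministic striping within a factor of two by a linear program (Theorem 2).
3. Under the same assumption, we prove that horizontal striping achieves a constant fraction of the clairvoyant throughput for every load sequence. The fraction is $1/3$ for a class of sizes that includes fixed and exponential ones (Theorem 3), and $1/10$ for all sizes with finite mean (Theorem 4).
4. For constant load and no UL interruption, we prove that horizontal striping has the highest throughput among deterministic stripings when both distributions have nonincreasing densities (Theorem 5).

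Section 2 describes the scenario. Section 3 compares the stripings of the primary network, and Section 4 derives the throughput of the secondary network. Section 5 contains the examples showing sharpness, and Section 6 concludes the paper.

## 2 Cognitive Network Scenario

We use the scenario of [1], with general traffic on both sides. Slots are treated as a fluid, so their rounding to OFDMA columns is ignored.

### 2.1 Primary Network

Frames have duration $T$. The DL subframe of frame $n\ge0$ is $I_n=[nT,nT+D)$, where $0<D\le T$. It contains $M$ slots, which pass at rate $W=M/D$. Of these, $e_n\in[0,M]$ are empty, and the occupancy is $\rho_n=1-e_n/M$.

The sequence $(e_n)$ is arbitrary and deterministic. A random sequence independent of the SUs, such as the one generated by the BS buffer in [1], is covered by conditioning on it.

A *striping* is a measurable function $f:\mathbb R\to[0,W]$ that vanishes outside the DL subframes and satisfies $\int_{I_n}f=e_n$. It is the rate at which empty slots appear, and we put $F(t)=\int_{-\infty}^t f$. Horizontal striping, denoted by $H$, has $f=e_n/D$ on $I_n$. Vertical striping has $f=W$ on the last $e_n/W$ time units of $I_n$.

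### 2.2 Secondary Network

The SUs are saturated. Before the $k$-th successful packet, the WLAN spends a time $C_k\ge0$ in the control channel. This *contention time* includes backoff, collisions, RTS/CTS and the previous ACK. The winner then uses all empty slots until it has obtained $S_k>0$ of them. We assume $\sum_kS_k=\infty$. The completion times are

$$\tau_0=0,\qquad \tau_k=\inf\{t:F(t)\ge F(\tau_{k-1}+C_k)+S_k\}.\tag{1}$$

They are nondecreasing in every $C_j$ and $S_j$. Let $K_f(t)=\#\{k\ge1:\tau_k\le t\}$.

Some results use the following assumption.

**Assumption A.** The sequences $(C_k)$ and $(S_k)$ are independent, and each is i.i.d. with a finite positive mean.

Independent contention times arise when the virtual time slots of 802.11 are treated as independent, as in the usual analysis [2]. We write $C,S$ for generic variables and put $N_f(t)=EK_f(t)$. The saturation throughput is $\Lambda_f=\liminf_mN_f(mT)/(mT)$.

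The size $S$ is *new better than used in expectation* (NBUE) if

$$\int_y^\infty P(S>z)\,dz\le ES\cdot P(S>y)\qquad(y\ge0).\tag{2}$$

This holds for exponential sizes and for the fixed size used in [1].

An *open-loop* striping is chosen independently of $(C_k)$ and $(S_k)$, although it may use their distributions. A *clairvoyant* striping may depend on both entire sequences.

**Table 1. Description of symbols**

| Symbol | Description |
|---|---|
| $T,\ D$ | Durations of a frame and of a DL subframe |
| $M,\ W$ | Slots per DL subframe and per unit of DL time |
| $e_n,\ \rho_n$ | Number of empty slots and occupancy in frame $n$ |
| $f,\ F$ | Rate and cumulative number of empty slots |
| $C_k,\ S_k,\ \tau_k$ | Contention time, size and completion time of packet $k$ |
| $K_f,\ N_f,\ \Lambda_f$ | Delivered packets, their mean and the throughput |
| $K^*,\ N^*,\ \Lambda^*$ | The same quantities for the best clairvoyant striping |

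## 3 Analytical Model for Primary Network

In this section we identify the best clairvoyant striping and measure every other striping against it. The sequences $(C_k)$ and $(S_k)$ are arbitrary, so the results apply to 802.11 backoff without any independence approximation.

### 3.1 The Clairvoyant Benchmark

The *on-demand* striping supplies rate $W$ whenever an SU wants to transmit in $I_n$ and fewer than $e_n$ slots have been used there. Any remaining empty slots are placed in contention periods, where they have no effect. This is the deferrable server of [14]. Its packet count is denoted by $K^*$.

**Lemma 1.** *For every striping $f$ and every frame boundary $t$, we have $K_f(t)\le K^*(t)$.*

*Proof.* Define the *progress* $\xi(t)$ as the contention time spent by time $t$ plus $1/W$ times the number of slots used. The tasks $C_1,S_1,C_2,\dots$ have a fixed order. Hence the number of slots used is a continuous nondecreasing function $X(\xi)$, the same for all stripings. The packet count is also a nondecreasing function of $\xi$.

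Consider a subframe that starts at $y$, has length $\ell$, and contains $e$ empty slots, where $e=0$ for a UL subframe. Every striping satisfies

$$\xi(y+\ell)\le\min\Big\{\xi(y)+\ell,\ \sup\{z:X(z)\le X(\xi(y))+e\}\Big\}.$$

On-demand striping gives equality, because its progress has rate one until it needs a slot and none is left. The right side is nondecreasing in $\xi(y)$, so induction over subframes proves the claim. ∎

### 3.2 Ranking of All Stripings

A WLAN with *speed-up* $\sigma\ge1$ has contention times $C_k/\sigma$ and sizes $S_k/\sigma$. We ask which speed-up compensates for using $f$ instead of the clairvoyant striping.

Consider one DL subframe $I$ with $e>0$ empty slots. The Lorenz function of $f$ on $I$ is

$$L_f(z)=\min\Big\{\int_Bf:\ B\subset I,\ |B|=z\Big\},\qquad0\le z\le D.$$

It is the integral of the increasing rearrangement of $f$. Thus it is continuous and convex, with $L_f(0)=0$ and $L_f(D)=e$. Define $\sigma(f)$ by

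$$\frac1{\sigma(f)}=\min_{0\le z\le D}\max\Big\{\frac{L_f(z)}e,\ 1-\frac zD+\frac{L_f(z)}M\Big\}.\tag{3}$$

For $e=0$, put $\sigma(f)=1$.

**Theorem 1.**

*(a) Suppose $\sigma\ge\sigma(f)$ in every DL subframe. Then, for all sequences $(C_k)$ and $(S_k)$, the WLAN with speed-up $\sigma$ under $f$ has delivered at least $K^*(t)$ packets at every frame boundary $t$.*

*(b) Suppose $1\le\sigma<\sigma(f)$ in some subframe, and start both networks at the beginning of that subframe. For some sequences, the accelerated WLAN under $f$ delivers fewer packets in it than the original WLAN under on-demand striping.*

*(c) In a subframe with occupancy $0<\rho<1$, the inequality $L_f\ge L_g$ implies $\sigma(f)\le\sigma(g)$, and*

$$1+\rho\le\sigma(f)\le\frac1{1-\rho}.\tag{4}$$

*The left equality holds if and only if $f$ is horizontal almost everywhere. The right equality holds for vertical striping.*

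*Proof.* (a) Measure the progress of both networks in the original units. We show that the accelerated network, if it is not behind at the start of a subframe, is not behind at its end.

If the subframe has no empty slots, the benchmark performs only contention in it, and the claim follows from $\sigma\ge1$. Otherwise, suppose the accelerated network ends behind. The interval of progress that it covers is then contained in the one covered by the benchmark, and is strictly shorter. Let $B$ be the set of times in the subframe at which it is not contending, and let $z=|B|$. We obtain

$$\sigma\int_Bf\le e,\qquad \sigma\Big(D-z+\frac1W\int_Bf\Big)<D.$$

At this $z$, the first term in (3) is at most $1/\sigma$ and the second is less than $1/\sigma$. If the first equals $1/\sigma$, decrease $z$ slightly. The first term then decreases strictly, by convexity and $L_f(0)=0$, while the second stays below $1/\sigma$. Hence $\sigma(f)>\sigma$, a contradiction.

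(b) By (3), some set $B$ satisfies both displayed inequalities strictly, with $z=|B|$. Since $f$ is bounded, we may take $B$ to be a finite union of intervals. Divide the subframe into consecutive, possibly empty, intervals $J_1,\dots,J_{2m}$, of which the even-numbered ones form $B$. For $k\le m$, put

$$C_k=\sigma|J_{2k-1}|,\qquad S_k=\sigma\int_{J_{2k}}f+\delta,$$

where $\delta>0$. By induction, the accelerated network starts transmission $k$ no earlier than the beginning of $J_{2k}$, and finishes it strictly after the end of $J_{2k}$. It therefore delivers fewer than $m$ packets. For small $\delta$, we have $\sum_{k\le m}S_k\le e$ and $\sum_{k\le m}(C_k+S_k/W)\le D$, so the benchmark delivers all $m$.

(c) Monotonicity is immediate from (3). For horizontal striping, $L_f(z)=ez/D$. The first term in (3) is then increasing, the second is decreasing, and both equal $1/(1+\rho)$ at $z=D/(1+\rho)$. For any other striping, convexity gives $L_f(z)<ez/D$ on $(0,D)$. Both terms are then strictly smaller at that same $z$, so $\sigma(f)>1+\rho$.

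Finally, $L_f(z)\ge e-W(D-z)$, so the second term is always at least $e/M=1-\rho$. For vertical striping $L_f(\rho D)=0$, and the maximum in (3) equals $1-\rho$ at $z=\rho D$. ∎

Thus a speed-up of two always suffices under horizontal striping. Under vertical striping, no fixed speed-up suffices for all loads.

## 4 Analytical Model for Secondary Network

We now remove the speed-up. Assumption A holds throughout this section, except in Proposition 1. The stripings other than the benchmark are deterministic.

### 4.1 A Linear Program for the Saturation Throughput

For $s>0$, let $\psi_s(t)=\sup\{y:F(y)\le F(t)-s\}$, with $\sup\emptyset=-\infty$. This is the latest time at which a packet of size $s$ can start if it is to finish by $t$.

Consider finite nondecreasing functions $V$ that vanish on $[-\infty,0)$ and satisfy

$$V(t)-EV(t-C)\le\alpha,\qquad V(t)-EV(\psi_S(t))\le\beta\qquad\text{for all }t.\tag{5}$$

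If $dV\le dF/ES$, then $V(t)-V(\psi_s(t))\le s/ES$. In that case the second condition holds with $\beta=1$.

**Lemma 2.** *If $V$ satisfies (5), then $V(t)\le(\alpha+\beta)(N_f(t)+1)$ for $t\ge0$.*

*Proof.* We apply Wald's argument in reverse time. Put $\chi_k(y)=\psi_{S_k}(y)-C_k$ and $\chi_k(-\infty)=-\infty$. By (1) and the continuity of $F$, we have $\tau_k\le y$ if and only if $\tau_{k-1}\le\chi_k(y)$. Therefore

$$\{\tau_k\le t\}=\{\chi_1\circ\dots\circ\chi_k(t)\ge0\}.$$

Let $Z_0=t$ and $Z_k=\chi_k(Z_{k-1})$. The maps are i.i.d., so $P(Z_k\ge0)=P(\tau_k\le t)$. Applying the two conditions in (5) successively gives

$$E[V(Z_k)-V(Z_{k+1})]\le(\alpha+\beta)P(Z_k\ge0).$$

Also $EV(Z_k)\le V(t)P(\tau_k\le t)\to0$. Summation over $k\ge0$ proves the lemma. ∎

Let $\Gamma_f(t)$ be the supremum of $V(t)$ subject to (5) with $\alpha=\beta=1$.

**Theorem 2.** *Under Assumption A, every deterministic striping satisfies*

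$$\tfrac12\Gamma_f(t)-1\le N_f(t)\le\Gamma_f(t),\qquad t\ge0.$$

*Proof.* Lemma 2 gives the lower bound. For the upper bound, we show that $V=N_f$ is feasible. Since $C_{k+1}$ and $S_{k+1}$ are independent of $\tau_k$, the left sides of (5) equal

$$\sum_{k\ge1}P(\tau_k\le t<\tau_k+C_{k+1}),\qquad\sum_{k\ge1}P\big(\tau_k\le t,\ F(t)<F(\tau_k)+S_{k+1}\big).$$

In either sum, the $k$-th event implies $\tau_k\le t<\tau_{k+1}$. Each sum is therefore at most one. ∎

The factor two is attained asymptotically when $F(t)=V(t)=\max(t,0)$ and $C=S=1$.

### 4.2 Throughput Guarantee for Fixed-Size and NBUE Packets

We construct the function $V$ from the benchmark. Let $U(t)$ be the expected number of slots used by time $t$ under on-demand striping, divided by $ES$. Then $U$ is constant between DL subframes and $U'\le W/ES$. Its increment $v_n$ over $I_n$ is at most $e_n/ES$.

**Lemma 3.** *If $S$ is NBUE, then $N^*(t)\le U(t)$ and $U(t)-EU(t-C)\le1$ for all $t$.*

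*Proof.* We may assume $t\ge0$. In this proof $\tau_k$ refers to on-demand striping. Let $w_k(t)$ be the number of slots that packet $k$ would have received by time $t$ if its size were infinite. This function depends only on $C_1,\dots,C_k$ and $S_1,\dots,S_{k-1}$, and it vanishes for $t\le\tau_{k-1}+C_k$. The packet actually receives $u_k(t)=\min\{w_k(t),S_k\}$. Moreover, $\tau_k>t$ exactly when $S_k>w_k(t)$.

Condition on the variables that determine $w_k$. By (2), $E\min\{w,S\}\ge ES\cdot P(S\le w)$ for every $w\ge0$. Hence $Eu_k(t)\ge ES\cdot P(\tau_k\le t)$, and summation gives the first claim.

For $y\le t$, the same conditioning and (2) give

$$E[u_k(t)-u_k(y)]=E\int_{w_k(y)}^{w_k(t)}P(S>z)\,dz\le ES\cdot P(\tau_{k-1}+C_k<t,\ \tau_k>y).$$

Set $y=t-c$ and average $c$ over the distribution of $C$. In the $k$-th term, $C_{k+1}$ can serve as the independent copy of $C$. Thus

$$U(t)-EU(t-C)\le\sum_{k\ge1}P(\tau_{k-1}+C_k<t<\tau_k+C_{k+1})\le1,$$

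because these events are disjoint. ∎

Let $\gamma\in(0,\infty]$ be the supremum of $E[C-y\mid C>y]$ over those $y\ge0$ with $P(C>y)>0$. For example, $\gamma=EC$ when $C$ is a constant plus an exponential time.

**Theorem 3.** *Suppose Assumption A holds and $S$ is NBUE. Let the load sequence be arbitrary.*

*(a) At every frame boundary $t$,*

$$N^*(t)\le\Big(2+\min\Big\{1,\frac\gamma D\Big\}\Big)\big(N_H(t)+1\big).\tag{6}$$

*In particular, $\Lambda_H\ge\Lambda^*/3$.*

*(b) There is an open-loop striping with $N^*(t)\le2(N_f(t)+1)$ for all $t\ge0$. Its form in frame $n$ depends only on $e_0,\dots,e_n$, the frame parameters and the two distributions.*

*Proof.* (a) Let $\bar U$ vanish on the negative axis, with density $v_n/D$ on $I_n$ and zero density elsewhere. It agrees with $U$ at frame boundaries. For horizontal striping, $d\bar U\le dF/ES$, so $\beta=1$. By Lemmas 2 and 3, it remains to show that $\bar U$ satisfies the first condition in (5) with $\alpha=2$, and also with $\alpha=1+\gamma/D$.

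If $y\in I_n$, then $I_n\subset[y-D,y+D]$. Hence

$$\bar U'(y)\le\frac1D\int_{-D}^DU'(y+h)\,dh.\tag{7}$$

By Lemma 3,

$$\bar U(t)-E\bar U(t-C)\le\frac1D\int_{-D}^D\big[U(t+h)-EU(t+h-C)\big]\,dh\le2.$$

Now suppose $\gamma<\infty$. Lemma 3 can be written as $\int_{y\le t}P(C>t-y)\,dU(y)\le1$. Integrate this over $t\in I_n$, and add $\gamma$ times the same inequality at $t=d:=nT+D$. Keeping only $y\in I_n$, we obtain

$$D+\gamma\ge\int_{I_n}\Big[\int_0^{d-y}P(C>z)\,dz+\gamma P(C>d-y)\Big]dU(y)\ge v_nEC.$$

Thus $\bar U'\le(1+\gamma/D)/EC$, which gives $\alpha=1+\gamma/D$.

(b) We have $ES\cdot U'\le W$ and $ES\cdot v_n\le e_n\le WD$. Hence $ES\cdot U'$ can be increased within each subframe to a striping $f$. The restriction of $U$ to $I_n$ does not depend on later loads. Now apply Lemma 2 with $V=U$ and $\alpha=\beta=1$. ∎

The contention times of actual 802.11 backoff are dependent, but the handshake gives them a positive lower bound. This is enough for a pathwise guarantee.

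**Proposition 1.** *Suppose the packet size is fixed and $(C_k)$ is any sequence with $C_k\ge c_0>0$. At every frame boundary $t$,*

$$K^*(t)\le\sum_{k=1}^{K_H(t)+1}\big(1+2\lceil C_k/c_0\rceil\big).$$

*Proof.* Let $u(t)$ be the number of slots used by the benchmark, divided by the packet size. Define $\bar u$ from $u$ by averaging over each DL subframe, as above. A window of length $c_0$ contains usage by at most one packet. By (7) applied to $u$, the function $\bar u$ grows by at most $2\lceil c/c_0\rceil$ over any window of length $c$. It grows by at most one during a transmission under horizontal striping. Add these bounds over the contentions and transmissions up to time $t$, and use $K^*(t)\le u(t)=\bar u(t)$. ∎

### 4.3 Throughput Guarantee for Arbitrary Packet Sizes

The proof of Lemma 3 does not apply when a partly transmitted packet can have a large expected remainder. For general sizes, we instead show that the speed-up of Theorem 1 changes the throughput by a bounded factor.

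For a nonnegative random variable or constant $Y$ and a finite measure $\mu$ on $\mathbb R$, define the energy

$$\mathcal E_Y(\mu)=\iint P(Y>|y-z|)\,\mu(dy)\,\mu(dz).$$

Fix a striping and a time $t\ge0$. Let $a$ and $b$ be the mean counting measures on $[0,t]$ of the starts and the ends of contentions, respectively. The total mass of $a$ is $|a|=N_f(t)+1$, including a unit atom at zero. Let $b^F$ be the image of $b$ under $F$.

The probability of being in contention at time $y$ is $p(y)=a[0,y]-b[0,y]$. Put $q=1-p$ and $p(0-)=0$. By independence, for $0\le y\le t$,

$$p(y)=\int_{[0,y]}P(C>y-z)\,a(dz),\qquad q(y)=\int_{[0,y]}P\big(S>F(y)-F(z)\big)\,b(dz).\tag{8}$$

**Lemma 4.** $\mathcal E_C(a)+\mathcal E_S(b^F)\le2|a|$.

*Proof.* The kernels in (8) are nonincreasing in $y$. Hence $p(y-)$ and $q(y-)$ are at least the corresponding integrals over $[0,y)$. By symmetry of the energies,

$$\mathcal E_C(a)\le\int\big(p(y)+p(y-)\big)\,a(dy),\qquad\mathcal E_S(b^F)\le\int\big(q(y)+q(y-)\big)\,b(dy).$$

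Since $q=1-p$ and $dp=a-b$, the right sides add up to

$$2|b|+\int_{[0,t]}\big(p(y)+p(y-)\big)\,dp(y)=2|b|+p(t)^2.$$

Finally, $p(t)^2\le p(t)=|a|-|b|$. ∎

The next lemma uses the mass-shifting argument of Motzkin and Straus [15]. It is related to the inequalities in [16].

**Lemma 5.** *For finite measures $\mu,\nu$ on $\mathbb R$ and $s\ge0$,*

$$(\mu\otimes\nu)\{(y,z):0\le y-z<s\}\le\tfrac14\mathcal E_{s/2}(\mu)+2\mathcal E_s(\nu).\tag{9}$$

*Proof.* The case $s=0$ is trivial. Let $s>0$, and suppose first that both supports are finite.

If two atoms of $\mu$ are less than $s/2$ apart, transfer mass between them. The right side of (9) minus the left side is affine in the amount transferred, because its quadratic coefficient is $\frac14(1+1-2)=0$. Thus one of the two atoms can be emptied without increasing this difference. The same holds for two atoms of $\nu$ less than $s$ apart.

We may therefore assume that the atoms of $\mu$ are at least $s/2$ apart and those of $\nu$ are at least $s$ apart. The energies are then $\sum\mu_y^2$ and $\sum\nu_z^2$. Among the pairs with $0\le y-z<s$, each $y$ occurs at most once and each $z$ at most twice. Summing $\mu_y\nu_z\le\mu_y^2/4+\nu_z^2$ over these pairs gives (9).

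For general nonzero measures, apply the finite case to empirical measures of $m$ independent samples from each, scaled to the correct masses. Take expectations and let $m\to\infty$. The diagonal terms contribute $O(1/m)$. ∎

**Theorem 4.** *Under Assumption A, for every load sequence and every frame boundary $t$,*

$$N^*(t)+1\le10\big(N_H(t)+1\big).$$

*In particular, $\Lambda_H\ge\Lambda^*/10$.*

*Proof.* Consider two networks under horizontal striping. Network 1 has speed-up two, and network 2 is the original one. Theorem 1 gives $N^*(t)+1\le|a_1|$, while $|a_2|=N_H(t)+1$.

All integrals below are over $[0,t]$. Since $p_2+q_2=1$,

$$\int p_2\,da_1+\int q_2\,db_1=|a_1|-\int q_2\,dp_1.$$

Integration by parts gives

$$\int q_2\,dp_1=p_1(t)q_2(t)+\int p_1(y-)\,(a_2-b_2)(dy)\le1+(|a_2|-1),$$

because $p_1(0-)=0$ removes the atom of $a_2$ at zero. Hence

$$|a_1|-|a_2|\le\int p_2\,da_1+\int q_2\,db_1.$$

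By (8), the right side is at most

$$E\,(a_1\otimes a_2)\{0\le y-z<C\}+E\,(b_1^F\otimes b_2^F)\{0\le y-z<S\}.$$

Apply Lemma 5 inside both expectations, and then Lemma 4 to both networks:

$$|a_1|-|a_2|\le\tfrac14\big[\mathcal E_{C/2}(a_1)+\mathcal E_{S/2}(b_1^F)\big]+2\big[\mathcal E_C(a_2)+\mathcal E_S(b_2^F)\big]\le\tfrac12|a_1|+4|a_2|.$$

Therefore $|a_1|\le10|a_2|$. ∎

### 4.4 A Condition for Exact Optimality

Lemma 4 also gives an exact comparison of the type conjectured in [3], in which neither distribution has to be exponential.

**Theorem 5.** *Suppose Assumption A holds and the functions $P(C>|y|)$ and $P(S>|y|)$ are continuous and positive definite on $\mathbb R$. Every deterministic striping with $F(t)/t\to r>0$ satisfies*

$$\limsup_{t\to\infty}\frac{N_f(t)}t\le\frac1{EC+ES/r}.\tag{10}$$

*If $D=T$ and the load is constant, horizontal striping attains this bound.*

By Pólya's criterion, the hypothesis on the two functions holds whenever $C$ and $S$ have nonincreasing densities on $(0,\infty)$.

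*Proof.* The bilinear form associated with $\mathcal E_C$ is positive semidefinite. Apply the Cauchy–Schwarz inequality to $a$ and Lebesgue measure on $[-h,t+h]$:

$$\big(2|a|\,E\min\{C,h\}\big)^2\le\mathcal E_C(a)\cdot2(t+2h)EC.$$

With $h=\sqrt t$, this gives $\mathcal E_C(a)\ge(2-o(1))|a|^2EC/t$. The measure $b^F$ is supported on $[0,F(t)]$, so likewise $\mathcal E_S(b^F)\ge(2-o(1))|b|^2ES/(rt)$. Both $|a|$ and $|b|$ are at least $N_f(t)$. Lemma 4 now yields

$$(1-o(1))\frac{N_f(t)^2}t\Big(EC+\frac{ES}r\Big)\le N_f(t)+1,$$

which proves (10). If $D=T$ and the load is constant, horizontal striping has $F(t)=rt$. The completions then form a renewal process with mean interval $EC+ES/r$. ∎

## 5 Numerical Results

All values in this section are derived analytically. Table 2 evaluates the two extremes of (4). The difference between them grows without bound as the primary network approaches full occupancy.

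**Table 2. Speed-up needed to keep up with the clairvoyant striping**

| Occupancy $\rho$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Horizontal | 1.25 | 1.5 | 1.75 | 1.9 |
| Vertical | 4/3 | 2 | 4 | 10 |

The following examples all use fixed-size packets, as in [1].

**The constant $1/3$ is sharp for horizontal striping.** Fix $m\ge2$ and put $\eta=1/(2^{m+1}-2)$. Choose

$$D=S=1,\qquad T=1+\eta/2,\qquad W=4/\eta,\qquad C=1-2/W.$$

Let $e_n$ repeat the pattern $0,1,2$. Any contention in progress ends during the first frame of the pattern. The BS can then deliver one packet at the start of the second DL subframe, and one at each end of the third. This gives three packets per period, which uses every empty slot.

Under horizontal striping, suppose the WLAN enters the second frame having sent a part $x\le1/2-\eta$ of its current packet. Measure time from the start of that frame. The packet ends at $1-x$, and the next contention ends at $2-x-2/W$. The third DL subframe ends at $T+1$, which is $x+\eta$ later. The WLAN therefore sends $2(x+\eta)$ of its next packet.

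Starting from $x_0=0$, we obtain $x_j=2\eta(2^j-1)$ and hence $x_m=1$. One extra packet is completed in period $m$, after which the pattern restarts. Thus

$$\frac{\Lambda_H}{\Lambda^*}=\frac{m+1}{3m}\longrightarrow\frac13.$$

The DL to UL ratio tends to infinity in this example. We do not claim sharpness at each fixed ratio.

**No open-loop striping can guarantee more than $1/2$.** Fix any $D\le T$ and $0<\varepsilon<1$. Take $S=1$, a constant number $e\ge1$ of empty slots, and $M=e^2$. Let $C$ be zero with probability $1-\varepsilon$, and otherwise exponential with rate $\mu=\varepsilon e/D$. Then $EC=D/e$.

Fix $\delta\in(0,1)$ and let $e\to\infty$. A residual contention, $\lfloor(1-\delta)e\rfloor$ further contentions and the corresponding transmissions at rate $W$ together take a time that tends in probability to $(1-\delta)D$. Hence $T\Lambda^*/e\to1$.

Now take an open-loop striping, which we may condition to be deterministic. Setting $C_1=0$ can only help it. The nonzero contentions divide the packets into independent geometric bursts of mean size $1/\varepsilon$. Let $Q(t)$ be the number of nonzero contentions completed by time $t$. Whether a burst has started is independent of its size, so

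$$N_f(t)\le\frac{EQ(t)+1}\varepsilon.$$

A burst size stochastically dominates an exponential variable with rate $\lambda=-\ln(1-\varepsilon)$. Replacing the sizes by these exponential variables can only increase $EQ(t)$. In the resulting two-state Markov process, the contention probability satisfies $p'=\lambda f(1-p)-\mu p$. Contentions end at rate

$$\mu p=(\lambda f+\mu)p(1-p)-pp'.$$

Its integral is at most $(\lambda+\varepsilon)e/4+1/2$ over a DL subframe. Over a UL subframe it is at most one, since $\mu p=-p'$ there. Therefore

$$\frac{T\Lambda_f}e\le\frac14\Big(1+\frac\lambda\varepsilon\Big)+\frac3{2\varepsilon e}.$$

The right side tends to $1/2$ as $e\to\infty$ and then $\varepsilon\to0$, so Theorem 3(b) is sharp. In this example $\gamma/D=1/(\varepsilon e)\to0$. By (6), horizontal striping therefore approaches the best possible open-loop guarantee for NBUE sizes as $\gamma/D\to0$.

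**Vertical striping has no constant guarantee.** Take a constant occupancy $\rho<1$, an integer $k\ge2$, and $C=D/k$, $S=e/k$. Horizontal striping delivers at least $\lfloor k/2\rfloor$ packets per frame. Under vertical striping, the completions of a frame lie in an interval of length $(1-\rho)D$ and are at least $C$ apart. There are thus at most $1+k(1-\rho)$ of them. The ratio of vertical to horizontal throughput tends to zero as $k\to\infty$ and $\rho\to1$.

**Spreading does not always increase the throughput.** Take $D=T=S=e=1$, $W>1$ and $C=1-1/W$. Vertical striping delivers one packet per frame, whereas horizontal striping delivers $1/(2-1/W)$. Thus the conclusion of [1] does not hold for every individual WLAN, and the distributional hypothesis of Theorem 5 cannot simply be removed.

## 6 Conclusion

We studied how a time-scheduled primary network should place its empty slots for a contention-based secondary network, in a fluid model with arbitrary primary loads. Measured by the speed-up needed to keep up with a clairvoyant scheduler, more even stripings are never worse, and horizontal striping is the unique optimum. For independent i.i.d. contention times and packet sizes with finite means, no allocation can improve on its saturation throughput by more than a factor of ten. For NBUE sizes, including fixed-size packets, the sharp factor over all frame parameters is three. A striping designed from the two distributions reduces it to two, which no open-loop striping can improve in the worst case.

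Two constants remain undetermined. The best factor for horizontal striping with arbitrary size distributions lies between three and ten. For fixed-size packets and a prescribed DL to UL ratio, it lies between two and three.

## References

[1] P. Rahimzadeh and F. Ashtiani, "Analytical evaluation of saturation throughput of a cognitive 802.11-based WLAN overlaid on a WiMAX-TDD network," arXiv:1410.0826, 2014.

[2] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

[3] S. M. Ross, "Average delay in queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, vol. 15, 1978.

[4] T. Rolski, "Queues with non-stationary input stream: Ross's conjecture," *Adv. Appl. Probab.*, vol. 13, 1981.

[5] S. Fond and S. M. Ross, "A heterogeneous arrival and service queueing loss model," *Naval Res. Logist. Quart.*, vol. 25, 1978.

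[6] S.-C. Niu, "A single server queueing loss model with heterogeneous arrival and service," *Oper. Res.*, vol. 28, 1980.

[7] D. P. Heyman, "On Ross's conjectures about queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, vol. 19, 1982.

[8] R. Massas and M. Margaliot, "On the cost of entrainment in protein translation," arXiv:2607.25435, 2026.

[9] J. P. Dickerson, K. A. Sankararaman, A. Srinivasan, and P. Xu, "Allocation problems in ride-sharing platforms: Online matching with offline reusable resources," in *Proc. AAAI*, 2018.

[10] P. Rusmevichientong, M. Sumida, and H. Topaloglu, "Dynamic assortment optimization for reusable products with random usage durations," *Manage. Sci.*, vol. 66, 2020.

[11] R. Niazadeh and R. Udwani, "Modern primal-dual frameworks for prior-free online resource allocation," arXiv:2606.15501, 2026.

[12] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, 2000.

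[13] J.-J. Chen, T. Hahn, R. Hoeksma, N. Megow, and G. von der Brüggen, "Scheduling self-suspending tasks: New and old results," in *Proc. ECRTS*, 2019.

[14] J. K. Strosnider, J. P. Lehoczky, and L. Sha, "The deferrable server algorithm for enhanced aperiodic responsiveness in hard real-time environments," *IEEE Trans. Comput.*, vol. 44, 1995.

[15] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[16] N. Alon and R. Yuster, "The 123 theorem and its extensions," *J. Combin. Theory Ser. A*, vol. 72, 1995.
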